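# СЛОЖНОСТЬ ШАГА ℓ₃-КУБИЧЕСКОЙ РЕГУЛЯРИЗАЦИИ С УСЛОВИЕМ КОШИ И ОТНОСИТЕЛЬНОЙ НЕВЯЗКОЙ

Claude

*Autonomous unpublished manuscript*

Рассматривается шаг, который уменьшает ℓ₃-кубическую модель не меньше, чем точка Коши, и в котором норма градиента модели не превосходит $\theta\|g\|$. При любом фиксированном $\theta>0$ вычисление такого шага PLS-полно. Если требовать лишь фиксированную долю уменьшения Коши, задача остаётся CLS-трудной. Построены подзадачи размерности $n$, в которых любой путь от точки Коши до такого шага, не поднимающийся выше уровня Коши, пересекает одну гиперплоскость $2^{\Omega(n)}$ раз. В трудных примерах матрица Гессе знаконеопределена, а параметр регуляризации после нормировки экспоненциально мал.

**Ключевые слова:** кубическая регуляризация; норма ℓ₃; точка Коши; PLS-полнота.

# THE COMPLEXITY OF THE ℓ₃-CUBIC REGULARIZATION STEP WITH CAUCHY DECREASE AND A RELATIVE RESIDUAL TEST

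We study a step that decreases the ℓ₃-cubic model at least as much as the Cauchy point does, and at which the model gradient has norm at most $\theta\|g\|$. For every fixed $\theta>0$, computing such a step is PLS-complete. It remains CLS-hard if only a fixed fraction of the Cauchy decrease is required. We also construct subproblems in dimension $n$ in which every path from the Cauchy point to such a step, staying at or below the Cauchy level, crosses one hyperplane $2^{\Omega(n)}$ times. The hard examples have indefinite Hessians and, after normalization, exponentially small regularization parameters.

**Keywords:** cubic regularization; ℓ₃ norm; Cauchy point; PLS-completeness.

## 1. Introduction

The ℓ₃-cubic regularization method of Pang and Yu [1] takes its steps from the model

$$C(s)=g^\top s+\frac12 s^\top Hs+\frac{\omega}{6}\|s\|_3^3,\qquad s\in\mathbb R^n, \tag{1.1}$$

where $g\ne0$ and $H$ are the gradient and Hessian of the objective, and $\omega>0$. The Cauchy point $s_c$ minimizes $C$ on the ray $\{-\alpha g:\alpha\ge0\}$. The method requires

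$$C(s)\le C(s_c), \tag{1.2}$$

which underlies its $\mathcal O(\epsilon^{-2})$ iteration bound. For fast local convergence, Theorem 3 of [1] adds $\nabla C(s)^\top s\le0$ and a test of the form

$$\|\nabla C(s)\|\le\theta\|g\|, \tag{1.3}$$

and Theorem 2 of [1] takes $\theta=0$. Vector norms without a subscript are Euclidean.

These conditions come from Cartis, Gould and Toint [2]. They are easy to meet with the regularizer $\|s\|^3$, because that model can be minimized globally through a one-dimensional convex problem [3]. The separable term $\|s\|_3^3$ was proposed to make the subproblems cheaper still. We show that in the worst case it has the opposite effect, even for $\theta=0.99$.

Global optimization of a quadratic form over an ℓ₃ ball is NP-hard [4], but (1.2) and (1.3) ask for much less. Such tasks belong to the local search class PLS [5] or to its subclass CLS = PPAD ∩ PLS [6], which is believed to be strictly smaller. Fearnley, Goldberg, Hollender and Savani [7] proved that finding a KKT point of a quadratic over a box is CLS-complete. The closest result on cubic models is due to Kontogiannis, Pagourtzis and Panageas [8]: finding an approximate first-order point of the Euclidean model *over a box* is CLS-hard. PLS-hardness is known for *second-order* points of constrained quadratic programs [9], and for stationary points of general smooth functions given by Turing machines [10].

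Here we obtain PLS-completeness for a first-order test on the explicit, unconstrained model (1.1), at constant relative accuracy. We also prove an unconditional lower bound for descent paths. It has a precedent in Jarre's bound for Nesterov's quartic Chebyshev–Rosenbrock function [11], but here the long valley lies inside a single subproblem.

Section 2 states the complexity results and proves the upper bounds. Section 3 builds a quadratic program from a Boolean circuit, and Section 4 embeds it in (1.1). Section 5 treats descent algorithms, including the 3-thresholding algorithm of [1]. Section 6 concludes.

## 2. The ℓ₃-cubic regularization step

Fix rational numbers $\theta>0$ and $\kappa\in(0,1]$. In the problem $\mathrm{STEP}(\kappa,\theta)$ we are given rational $g\neq0$, symmetric $H$ and $\omega>0$, all in binary. We must find $s$ satisfying (1.3) and

$$C(s)\le\kappa\,C(s_c). \tag{1.4}$$

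Note that $C(s_c)<0$. Since $s_c$ may be an irrational global minimizer, we allow outputs $s=\alpha p$, with $p$ a rational vector and $\alpha$ a real algebraic number of degree at most two. The hardness proofs apply to every real solution $s$.

**Theorem 1:** For every fixed $\theta>0$, $\mathrm{STEP}(1,\theta)$ is PLS-complete. This remains true if $\nabla C(s)^\top s\le0$ is also required, and if the input is restricted to $\|g\|_1=\|H\|_1=1$.

Weakening the Cauchy condition by a constant factor does not make the step easy.

**Theorem 2:** For all fixed $\theta>0$ and $\kappa\in(0,1)$, $\mathrm{STEP}(\kappa,\theta)$ is CLS-hard and lies in PLS.

*Proof of membership in PLS.* It suffices to treat $\kappa=1$. Put $\epsilon=\theta\|g\|_\infty$. Compute an integer $B$ of polynomial bit length such that $C(s)\le0$ implies $\|s\|_\infty\le B$. Compute likewise a bound $\Lambda$ for $\|\nabla C\|$ and $\|\nabla^2C\|_2$ on the box $\|s\|_\infty\le B+2$. Take a rational grid that comes within $\delta=\min\{1,\epsilon^2/(4\Lambda^2)\}$ of every point of this box.

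For rational $p$, let $s(p)$ be the minimizer of $C$ on $\{\alpha p:\alpha\ge0\}$ nearest to the origin. Its coefficient $\alpha$ is zero or solves a quadratic equation, and $\nabla C(s(p))^\top s(p)=0$.

The states of the local search are $-g$, which is the initial state, and the grid points $p$ with $C(s(p))\le C(s_c)$. The cost of $p$ is $\lfloor4\Lambda\epsilon^{-2}C(s(p))\rfloor$. If $s=s(p)$ satisfies (1.3), then $p$ has no neighbour. Otherwise its neighbour is a grid point $p'$ within $\delta$ of $s-\nabla C(s)/\Lambda$, and

$$C(s(p'))\le C(p')\le C(s)-\frac{\epsilon^2}{2\Lambda}+\Lambda\delta\le C(s)-\frac{\epsilon^2}{4\Lambda}.$$

So $p'$ is a state of smaller cost, and every local optimum gives a solution. All computations involve algebraic numbers of degree at most four and take polynomial time. ∎

If $\|g\|_1=\|H\|_1=1$ and $\omega\le1$, this search makes only $\mathrm{poly}(n,1/\omega)$ moves. Hard instances with this normalization therefore need a very small $\omega$. The update rule in [1] permits any decrease of the parameter after a very successful step.

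Theorem 1 needs both conditions, unless PLS = CLS. Condition (1.2) alone is solved by $s_c$, and condition (1.3) alone defines a problem in CLS. To see the latter, take a box so large that the outward derivative of $C$ exceeds $\epsilon$ on every face. All $\epsilon$-KKT points of $C$ on this box are interior, and finding one is in CLS by [6].

## 3. A quadratic program that follows a circuit

For $u\in[0,1]^m$ put $V(u)=\sum_i2^{i-1}u_i$. Let $S:\{0,1\}^m\to\{0,1\}^m$ be a Boolean circuit. Call $v$ a *node* if $V(S(v))>V(v)$. Call a node $v$ *terminal* if $S(v)$ is not a node.

Given that $0$ is a node, finding a terminal node is PLS-hard. Indeed, the PLS-complete problem ITER ([12]; see [10, Definition 2.2]) asks for a $v$ with $V(S(v))<V(v)$, or a node $v$ with $S(S(v))=S(v)$. If $v$ is terminal, then $v$ or $S(v)$ solves ITER.

**The polytope.** Write $S$ with NAND gates and $N$ wires in topological order, the first $m$ being the inputs. For $x\in[0,1]^N$, let $u$ and $w$ denote its vectors of input and output coordinates. Let $Q\subset[0,1]^N$ be defined by $V(w)\ge V(u)+1$ and, for each gate $k=\mathrm{NAND}(i,j)$,

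$$x_k\ge1-x_i,\qquad x_k\ge1-x_j,\qquad x_k\le2-x_i-x_j.$$

Let $\xi(v)$ be the vector of wire values on the Boolean input $v$. It lies in $Q$ when $v$ is a node.

For $x\in Q$, the gate inequalities bound the error $|x_k-\xi_k(v)|$ by the sum of the errors at $i$ and $j$. By induction, $|x_k-\xi_k(v)|\le2^k\|u-v\|_1$. In particular, $u=v$ forces $x=\xi(v)$. With $G=2^{N+10}m$, we have

$$\|w-S(v)\|_1\le G\|u-v\|_1,\qquad |V(u)-V(u')|\le G\|u-u'\|_1. \tag{1.5}$$

We use four *blocks*, indexed by $a\in\mathbb Z_4$. Block $a$ has a mass $\tau_a\ge0$ and a point $x^a\in Q$, with input $u^a$ and output $w^a$. The masses sum to one.

Write all inequalities of $Q$, including the bounds, as $\ell_j(x)\ge0$, scaled so that $\ell_j\le1$ on $[0,1]^N$. The variables of the program are

$$z=\big(\tau_a,\ \tau_ax^a,\ (\tau_a\ell_j(x^a))_j\big)_{a\in\mathbb Z_4}.$$

They range over a polytope

$$Z=\{z\in[0,1]^d:Ez=c\},\qquad d=\mathcal O(N), \tag{1.6}$$

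whose equations state that $\sum_a\tau_a=1$ and define the slack variables $\tau_a\ell_j(x^a)$. If $\tau_a=0$, the block vanishes and $x^a$ may be taken to be any point of $Q$.

**The objective.** On $[0,1]^m\times[0,1]^m$ define

$$D(u,u')=\sum_i(u_i+u_i'-2u_iu_i').$$

This function is affine and 1-Lipschitz in each argument for the ℓ₁ norm. Moreover $D(u,u')\ge\|u-u'\|_1$, with equality if one argument is Boolean. If $v$ is Boolean and $e_i=|u_i-v_i|$, then

$$D(u,u)=2\sum_ie_i(1-e_i). \tag{1.7}$$

Following the idea of Motzkin and Straus [13], we charge incompatible blocks by products of their masses:

$$P=\sum_{a\in\mathbb Z_4}\Big[G^2\tau_a^2D(u^a,u^a)+\tau_a\tau_{a+1}D(w^a,u^{a+1})\Big]+\tau_0\tau_2+\tau_1\tau_3,$$

$$q(z)=G^5P-\sum_{a}\tau_aV(u^a). \tag{1.8}$$

Since $D$ is affine in each argument, $q$ is a quadratic polynomial in $z$. Let $z^0$ be the point with $\tau_0=1$ and $x^0=\xi(0)$, so that $q(z^0)=0$. Put

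$$T=\{z\in Z:q(z)\le1\}.$$

Every term of $P$ is nonnegative, and $P\le G^{-4}$ on $T$. Call block $a$ *visible* if $\tau_a>1/32$.

**Lemma 1:** Let $z\in T$. For each visible block $a$ there is a node $v_a$, its *label*, with $\|u^a-v_a\|_1\le G^{-5}$. Blocks $a$ and $a+2$ are never both visible. If blocks $a$ and $a+1$ are visible, then $v_{a+1}=S(v_a)$.

*Proof.* Let $v_a$ be a Boolean vector nearest to $u^a$. By (1.7),

$$\|u^a-v_a\|_1\le D(u^a,u^a)\le2^{10}G^{-6}\le G^{-5}.$$

By (1.5), $\|w^a-S(v_a)\|_1\le G^{-4}$ and $V(S(v_a))-V(v_a)\ge1-G^{-3}-G^{-4}>0$. So $v_a$ is a node.

The second claim follows from $\tau_a\tau_{a+2}\le G^{-4}$. For the third, $\|w^a-u^{a+1}\|_1\le2^{10}G^{-4}$, and hence $\|S(v_a)-v_{a+1}\|_1<1$. ∎

A KKT point of $q$ on $Z$ is a point from which no segment in $Z$ has negative initial slope. The next lemma identifies all such points in $T$, including any saddle points.

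**Lemma 2:** If $z\in T$ is a KKT point, then some block $a$ has $\tau_a\ge1/16$ and $u^a$ equal to a terminal node.

*Proof.* We first rotate the block indices so that

$$\tau_0\ge1/16,\qquad\tau_3\le\tau_0/2.$$

Take a heaviest block $b$. If $\tau_{b-1}\le1/16$, call $b$ block 0. Otherwise call $b-1$ block 0; its predecessor $b-2$ is not visible, by Lemma 1. Let $v$ be the label of block 0.

We use two kinds of segments in $Z$. The first moves one $x^a$ toward a point of $Q$, with the masses fixed. The second transfers mass, with all $x^a$ fixed. A dot denotes the initial derivative. By (1.7), moving $u$ toward a Boolean vector at ℓ₁ distance $e$ changes $D(u,u)$ at a rate of at most $-2e+4e^2$.

*Step 1: $x^0=\xi(v)$.* Put $e=\|u^0-v\|_1\le G^{-5}$ and move $x^0$ toward $\xi(v)$. By (1.5),

$$\dot P\le-G^2e/256+Ge+e\le-e,\qquad\dot q\le(-G^5+G)e.$$

Hence $e=0$.

Suppose now, for a contradiction, that $v'=S(v)$ is a node.

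*Step 2: $\tau_2=0$.* Otherwise transfer mass from block 2 to block 0. Since $D(u^0,u^0)=0$, the function $P$ is affine in $\tau_0$ with nonnegative coefficients. So $\partial P/\partial\tau_0\le P/\tau_0\le16G^{-4}$. Also $\partial P/\partial\tau_2\ge\tau_0\ge1/16$. Thus

$$\dot q\le G^5(16G^{-4}-1/16)+G<0.$$

*Step 3: we may take $x^1=\xi(v')$.* This is a matter of choice if $\tau_1=0$. If $\tau_1>0$, put $e=\|u^1-v'\|_1=D(w^0,u^1)$. From $\tau_0\tau_1e\le G^{-4}$ we get $\tau_1e\le16G^{-4}$. Move $x^1$ toward $\xi(v')$. Since $\tau_2=0$,

$$\dot P\le4G^2\tau_1^2e^2-\tau_0\tau_1e\le-\tau_1e/32,\qquad\dot q\le(-G^5/32+G)\tau_1e.$$

Hence $e=0$.

*Step 4: $\tau_3=0$.* Otherwise put $e=\|w^3-v\|_1$ and transfer mass from block 3 to block 0. By Steps 1–3, $\partial P/\partial\tau_0=\tau_3e$, while $\partial P/\partial\tau_3\ge\tau_0e$. The definition of $Q$ and (1.5) give $V(u^3)\le V(w^3)-1\le V(v)+Ge-1$. Thus

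$$\dot q\le-G^5e/32+Ge-1<0.$$

*Step 5.* Only blocks 0 and 1 can now carry mass. Transfer mass from block 0 to block 1. Then $P$ stays zero and $\dot q=V(v)-V(v')\le-1$. This contradicts the KKT property, so $v$ is terminal. ∎

## 4. The embedding into an ℓ₃-cubic subproblem

The embedding rests on two observations. First, $|a|^3+|1-a|^3$ is a quadratic polynomial on $[0,1]$, so the regularizer can imitate the walls of a box. Second, the direction of $g$ can place the Cauchy point at a prescribed start, while the length of $g$ separately sets the tolerance in (1.3).

**Lemma 3:** Fix $\theta>0$ and $\kappa\in(0,1]$. Let $Z=\{z\in[0,1]^d:Ez=c\}$ be any rational polytope, $q$ any rational quadratic, and $z^0\in Z$ a rational point with $q(z^0)=0$. In polynomial time one can compute an integer $W$, a radius $\rho\le1/100$ and a model (1.1) with $n=2d+1$ having the following properties. Write $s=(W^5t,Wy,Wy')$, with $t\in\mathbb R$ and $y,y'\in\mathbb R^d$. Let $\mathcal B(s)$ be the closed ball of radius $\rho$ about $\operatorname{sign}(t)\,y$.

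- (a) If $s$ satisfies (1.2), then $t\ne0$, the ball $\mathcal B(s)$ meets $Z$, and $q\le1$ on $\mathcal B(s)$.
- (b) The Cauchy point has $t>0$, and $z^0\in\mathcal B(s_c)$.
- (c) If $s$ satisfies (1.2) and (1.3), then $\mathcal B(s)$ contains a KKT point of $q$ on $Z$.
- (d) If there are no equations $Ez=c$, and $s$ satisfies (1.3) and (1.4), then a KKT point can be computed in polynomial time from the signs of the coordinates of $s$.

We use a standard consequence of Farkas' lemma and Hoffman's error bound [14], [15, Chapter 10].

*For a rational system of linear inequalities of bit size $\ell$, there is $K\le2^{\mathrm{poly}(\ell)}$ with the following property. If a real point violates each inequality by at most $\delta<1/K$, then the system has a solution within distance $K\delta$ of that point.*

*Proof of Lemma 3.* Let $L$ be the bit size of $(Z,q,z^0)$. In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}(L)}$ that may depend on $\kappa$ and $\theta$, but not on $W$ or $s$. We take $W=4^{p(L)}$ for a polynomial $p$ large enough to dominate the finitely many such factors, and $\rho=W^{-1/2}$.

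*The model.* Put $a_-=\max(-a,0)$ and

$$h(a)=|a|^3-\tfrac32a^2+\tfrac12=(|a|-1)^2\big(|a|+\tfrac12\big),$$

$$\beta(a,b)=|a|^3+|b|^3-(a^2-ab+b^2).$$

Then $h\ge0$, $a^2\le h(a)+2$ and $\beta(a,b)\ge h(a)+h(b)-1$. Factoring $a^3+b^3$ gives

$$\beta(a,b)=2a_-^3+2b_-^3+(a+b-1)(a^2-ab+b^2). \tag{1.9}$$

Let $\hat q(t,y)$ be the quadratic form with $\hat q(1,y)=q(y)$. For $\zeta=(t,y,y')$ define

$$r=y+y'-t\mathbf 1,\qquad A=h(t)+\|r\|^2+\|Ey-tc\|^2,$$

$$F(\zeta)=W^{15}A+W^3\sum_i\beta(y_i,y_i')+\hat q(t,y). \tag{1.10}$$

The cubic terms of $F$ sum to $\|s\|_3^3$, and $F$ has no linear terms. Hence

$$F-\tfrac12W^{15}=\tfrac12s^\top Hs+\|s\|_3^3$$

for a rational symmetric matrix $H$.

Let $\bar s$ correspond to $\zeta=(1,z^0,\mathbf 1-z^0)$, where $F=0$. Set $\omega=6$ and $g=-W^{-11}\bar s$. Then

$$C(s)=F(\zeta)-\tfrac12W^{15}+g^\top s,\qquad\|g\|=O(W^{-6}).$$

The point $\bar s$ lies on the Cauchy ray, so $C(s_c)\le C(\bar s)<-\frac12W^{15}$. With $M=\max(1,\|\zeta\|_\infty)$, conditions (1.4) and (1.3) imply, respectively,

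$$F(\zeta)\le\tfrac{1-\kappa}2W^{15}+O(M/W), \tag{1.11}$$

$$\|\nabla F(\zeta)\|\le W^5(1+\theta)\|g\|=O(1/W). \tag{1.12}$$

Since $F$ is even, these bounds are unchanged when $\zeta$ is replaced by $-\zeta$. In drawing consequences from them, we may assume $t\ge0$.

*A first estimate.* Put $\Sigma=\sum_i(h(y_i)+h(y_i'))$. Then $M^2\le2+A+\Sigma$ and $F\ge W^{15}A+W^3(\Sigma-d)-O(M^2)$. So (1.11) gives

$$W^{15}A+W^3\Sigma\le\tfrac{1-\kappa}2W^{15}+O(W^3+A+\Sigma).$$

For large $W$ this yields first $A\le1$, and then

$$A+\tfrac12W^{-12}\Sigma\le\tfrac{1-\kappa}2+O(W^{-12}). \tag{1.13}$$

Let $\nu$ be the largest of the numbers $(y_i)_-$ and $(y_i')_-$.

*Proof of (a) and (b).* Under (1.2), the bounds (1.11) and (1.13) hold with $\kappa=1$. Thus $M=O(1)$ and $A=O(W^{-12})$. In particular,

$$t=1+O(W^{-4}),\qquad y_i+y_i'=1+O(W^{-4}),\qquad Ey-c=O(W^{-4}). \tag{1.14}$$

Inserting (1.9) and (1.14) into (1.10), and using (1.11), gives

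$$2W^3\nu^3+q(y)\le O(1/W).$$

Hence $q(y)\le O(1/W)$ and $\nu=O(1/W)$. So $y$ violates the constraints of $Z$ by $O(1/W)$, and by the error bound it is within $O(1/W)\le\rho$ of $Z$. On $\mathcal B(s)$ we have $q\le O(\rho)\le1$. This proves (a).

The Cauchy point is a positive multiple of $\bar s$. It therefore has $t>0$ and $y=tz^0$, and (1.14) gives (b).

*Proof of (c).* Define

$$\pi=2W^{15}(Ey-tc),\qquad\lambda_i=6W^3(y_i)_-^2,\qquad\lambda_i'=6W^3(y_i')_-^2.$$

By (1.9),

$$\partial_a\beta-\partial_b\beta=-6a_-^2+6b_-^2+3(a+b-1)(a-b).$$

The terms containing $r$ cancel in $\nabla_yF-\nabla_{y'}F$. Therefore (1.12) and (1.14) give

$$\nabla q(y)+E^\top\pi-\lambda+\lambda'=O(M/W). \tag{1.15}$$

Let $I=\{i:y_i<0\}$ and $I'=\{i:y_i'<0\}$. Consider the following linear system in the unknowns $(z,\pi,\lambda,\lambda')$:

$$\begin{gathered}z\in Z,\qquad\lambda,\lambda'\ge0,\qquad\nabla q(z)+E^\top\pi-\lambda+\lambda'=0,\\ z_i=0\ (i\in I),\quad\lambda_i=0\ (i\notin I),\quad z_i=1\ (i\in I'),\quad\lambda_i'=0\ (i\notin I').\end{gathered} \tag{1.16}$$

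Each solution gives a KKT point. The bit size of the system is polynomial in $L$ and does not depend on $W$. The point $(y,\pi,\lambda,\lambda')$ defined above violates it by $O(1/W)$. By the error bound, a solution lies within $O(1/W)\le\rho$ of that point.

*Proof of (d).* Now (1.13) gives only $\Sigma=O(W^{12})$, and hence $M=O(W^4)$. The $y'$-components of (1.12) give

$$r=O(W^{-12}M^2)=O(W^{-4}).$$

The $t$-component then gives $h'(t)=3t(t-1)=O(W^{-4})$. Since $h(t)\ge\frac12-\frac32t^2$, inequality (1.13) forces $t^2\ge\kappa/4$. Thus $t=1+O(W^{-4})$, and (1.14) and (1.15) hold again, without the terms in $E$.

By (1.14), $M\le\nu+2$, and at most one of $\lambda_i,\lambda_i'$ is nonzero for each $i$. So (1.15) gives $W^3\nu^2=O(\nu+2)$. It follows that $\nu=O(1/W)$ and $M=O(1)$. As in (c), system (1.16) is solvable. It is determined by the signs of $s$, and linear programming finds a solution. ∎

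*Proof of hardness in Theorem 1.* Apply Lemma 3 to the program (1.6), (1.8), and let $s$ satisfy (1.2) and (1.3). By (a) and (c), there is a KKT point $z\in T$ within $1/100$ of $\operatorname{sign}(t)y$.

By Lemma 2, some block of $z$ has $\tau_au^a=\tau_av$, with $v$ terminal and $\tau_a\ge1/16$. Comparing the corresponding coordinates of $\operatorname{sign}(t)y$ with $1/32$ recovers $v$. We try all four blocks and test each candidate with the circuit.

An extra requirement on $s$ does not affect this reduction. Finally, replacing $C(s)$ by $aC(bs)$, with $a,b>0$, replaces the data by $(abg,ab^2H,ab^3\omega)$ and only rescales the solutions. Suitable rational $a$ and $b$ give $\|g\|_1=\|H\|_1=1$. ∎

*Proof of hardness in Theorem 2.* Finding a KKT point of a rational quadratic on $[0,1]^d$ is CLS-complete [7]. Subtract the constant term, take $z^0=0$, and apply Lemma 3(d). ∎

Each of these subproblems occurs as the first step of the method, with initial parameter $\omega$, on

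$$f(x)=g^\top x+\tfrac12x^\top Hx+\tfrac\omega6\|x\|^3$$

started at the origin. With the same parameter, the Euclidean method minimizes this $f$ globally in one step.

## 5. Descent algorithms for solving the subproblems

The same construction gives a lower bound that needs no complexity assumption. A *Cauchy path* is a continuous path in $\{s:C(s)\le C(s_c)\}$ that starts at $s_c$ and ends at a point satisfying (1.3). The model need not be monotone along it. Cauchy paths exist, because $C$ has a stationary point in the component of $s_c$.

**Theorem 3:** Fix $\theta>0$.

- (i) For every $m\ge2$ there is a model (1.1), with $n=\mathcal O(m)$ and rational data of bit size $\mathrm{poly}(m)$, in which every Cauchy path crosses a fixed hyperplane $\{s_i=\mathrm{const}\}$ at least $2^{m-1}-1$ times.
- (ii) Given a rational model (1.1), computing the endpoint of a Cauchy path is PSPACE-hard, whichever path is chosen.

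*Proof.* Take the model built from a circuit $S$, and a Cauchy path in it. By Lemma 3(a) and (b), $t>0$ along the path.

Project its $y$-component onto $Z$. Add an initial segment from $z^0$ and a final segment to the KKT point of Lemma 3(c). These segments lie in the balls $\mathcal B(s)$ of the two endpoints. We obtain a continuous path $z(\cdot)$ in $T$ from $z^0$ to a KKT point. It stays within $1/100$ of $y(\cdot)$, if $y$ is held fixed during the added segments.

For a node $v$, put

$$U_{a,v}=\{z\in T:\tau_a>1/32,\ \|u^a-v\|_1<1/2\}.$$

By Lemma 1, these relatively open sets cover $T$. Two distinct sets can meet only if they have the form $U_{a,v}$ and $U_{a+1,S(v)}$. So the sets met by any path in $T$ form a connected subgraph of the graph with edges $(a,v)\sim(a+1,S(v))$.

(i) Let $S$ add one modulo $2^m$, which takes $\mathcal O(m)$ gates. Identify strings with their values. The nodes are $0,\dots,J$, where $J=2^m-2$, and only $J$ is terminal. The component of $(0,0)$ is the chain of sets $U_j=U_{j\bmod4,\,j}$. The path starts in $U_0$ alone and, by Lemma 2, ends in $U_J$.

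For $0\le j<J$, let $\sigma_j$ be the infimum of the times at which the path is in $U_{j+1}$. We claim that $z(\sigma_j)$ lies in $U_j$ alone.

- It is not in $U_{j+1}$, since that set is open and does not contain $z^0$.
- It is not in a later set, since the path has not yet met $U_{j+1}$.
- It is not in $U_i$ with $i<j$, since that set is open and disjoint from $U_{j+1}$.

It follows that $\sigma_0<\sigma_1<\dots<\sigma_{J-1}$, and that only block $j\bmod4$ is visible at time $\sigma_j$. At that time $\tau_0\ge29/32$ if $4$ divides $j$, and $\tau_0\le1/32$ otherwise. As $j$ runs from $0$ to $2^m-3$, these cases alternate $2^{m-1}-1$ times. At each alternation, the coordinate of $Wy$ corresponding to $\tau_0$ passes from one side of $W/2$ to the other.

(ii) The terminal node reached by iterating $S$ from $v$ is the same for all pairs $(a,v)$ in one component of the graph. So every label at the end of $z(\cdot)$ leads to the terminal node on the orbit of $0$. We recover this node as in the proof of Theorem 1, trying only the blocks whose mass coordinate in $y$ exceeds $1/20$. These blocks are visible, and they include the block of Lemma 2.

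It remains to use a standard counter construction. Take a polynomial-space machine and an input, with configurations encoded by $k$ bits. Encode the initial configuration as $0$, and let halting configurations be fixed. Let $v$ consist of a configuration and, in its high-order positions, a $(k+1)$-bit counter.

Let $S$ advance both the configuration and the counter, unless the counter is full, in which case $S(v)=v$. The terminal node on the orbit of $0$ has counter $2^{k+1}-2\ge2^k$. It therefore contains the halting configuration. ∎

The Euclidean model behaves differently because of its hidden convexity [16]. In an eigenbasis of $H$, on an orthant where all $g_is_i\le0$, it is a convex function of the variables $s_i^2$. Its Cauchy point is thus joined to a global minimizer by one descending arc that is monotone in every eigen-coordinate.

We now turn to the 3-thresholding algorithm of [1]. With $\phi=\frac\omega6\|\cdot\|_3^3$ and $\mu_j>0$, its iteration is

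$$s^j=(I+\mu_j\nabla\phi)^{-1}\big(s^{j-1}-\mu_j(g+Hs^{j-1})\big). \tag{1.17}$$

**Theorem 4:** On the models of Theorem 3(i), each of the following algorithms, started at $s_c$, needs at least $2^{m-1}-1=2^{\Omega(n)}$ iterations to satisfy (1.3):

- (i) any algorithm for which $C\le C(s_c)$ on every segment joining consecutive iterates;
- (ii) the 3-thresholding algorithm, if its steps $\Delta=s^j-s^{j-1}$ satisfy $\mu_j\Delta^\top H\Delta\le2\|\Delta\|^2$, as they do whenever $\mu_j\le2/\|H\|_2$;
- (iii) exact coordinate minimization, in any order.

*Proof.* A segment crosses a hyperplane at most once, so Theorem 3 gives (i).

For (ii), equation (1.17) says that $g+Hs^{j-1}+\nabla\phi(s^j)=-\Delta/\mu_j$. By convexity, $\nabla\phi(s^{j-1}+\alpha\Delta)^\top\Delta\le\nabla\phi(s^j)^\top\Delta$ for $0\le\alpha\le1$. Integrating along the segment gives

$$C(s^{j-1}+\alpha\Delta)-C(s^{j-1})\le-\frac{\alpha}{\mu_j}\|\Delta\|^2+\frac{\alpha^2}2\Delta^\top H\Delta\le0.$$

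So (i) applies.

For (iii), consider the quadratic terms of (1.10). The coefficient of $t^2$ is at least $(d-\frac32)W^{15}$, and those of $y_i^2$ and $(y_i')^2$ are at least $W^{15}-W^3$, up to terms independent of $W$. Thus $H$ has a positive diagonal, and $C$ is convex along every coordinate line. Again (i) applies. ∎

Part (i) places no restriction on the search directions. Newton directions and preconditioning do not help unless some step passes over points above the Cauchy level.

## 6. Conclusion

The Cauchy step behind the $\mathcal O(\epsilon^{-2})$ bound in [1] has a closed form. Adding a relative residual test with any fixed tolerance makes the step PLS-complete. Unless every PLS problem is solvable in polynomial time, no polynomial-time inner solver can enforce the step conditions of Theorems 2 or 3 of [1] on all subproblems. Solvers that follow segments from the Cauchy point without rising above its level need exponentially many steps in the worst case.

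These results do not contradict the local theorems of [1], since the subproblem is convex near a nondegenerate minimizer. They do not cover stopping tests that scale with $\|s\|^2$ [17], or separable regularization in coordinates that diagonalize $H$ [18]. We leave open whether $\mathrm{STEP}(\kappa,\theta)$ is PLS-hard for fixed $\kappa<1$, and whether (1.3) with fixed $\theta<1$ remains hard when only $C(s)\le0$ is required.

## References

1. *Pang Tai, Bo Yu.* The $l_3$-cubic regularization method.
2. *Cartis, C., Gould, N. I. M., Toint, Ph. L.* Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming.* 2011. №127(2). P. 245–295.
3. *Nesterov, Y., Polyak, B. T.* Cubic regularization of Newton method and its global performance. *Mathematical Programming.* 2006. №108(1). P. 177–205.
4. *Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.* Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms.* 2016. №12(1).
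5. *Johnson, D. S., Papadimitriou, C. H., Yannakakis, M.* How easy is local search? *Journal of Computer and System Sciences.* 1988. №37(1). P. 79–100.
6. *Fearnley, J., Goldberg, P. W., Hollender, A., Savani, R.* The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM.* 2023. №70(1).
7. *Fearnley, J., Goldberg, P. W., Hollender, A., Savani, R.* The complexity of computing KKT solutions of quadratic programs. STOC 2024. arXiv:2311.13738.
8. *Kontogiannis, A., Pagourtzis, A., Panageas, I.* The computational landscape of constrained cubic regularization and quadratic programming. 2026. arXiv:2612.28880.
9. *Kontogiannis, A., Panageas, I., Pollatos, V.* The computational complexity of avoiding strict saddle points in constrained optimization. 2026. arXiv:2604.02285.
10. *Hollender, A., Zampetakis, M.* The computational complexity of finding stationary points in non-convex optimization. COLT 2023. arXiv:2310.09157.
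11. *Jarre, F.* On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software.* 2013. №28(3). P. 478–484.
12. *Morioka, T.* Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto. 2001.
13. *Motzkin, T. S., Straus, E. G.* Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics.* 1965. №17. P. 533–540.
14. *Hoffman, A. J.* On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards.* 1952. №49(4). P. 263–265.
15. *Schrijver, A.* Theory of Linear and Integer Programming. Wiley. 1986.
16. *Ben-Tal, A., Teboulle, M.* Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Mathematical Programming.* 1996. №72. P. 51–63.
17. *Gratton, S., Toint, Ph. L.* Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. 2021. arXiv:2105.07765.
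18. *Birgin, E. G., Martínez, J. M.* A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization. *Computational Optimization and Applications.* 2019. №73. P. 707–753.
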